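# A Short Convergence Proof for Random Search with Surrogate Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of the global convergence theorem of Zhang and Hu for enhanced annealing random search. The theorem concerns a Lipschitz objective with a unique maximizer on a compact set, uniformly Lipschitz interpolating surrogates, a bounded sufficient statistic, and nonsummable step sizes. Our proof uses no spacing estimates, law of large numbers, or stochastic approximation theory, and the temperature may tend to zero at any rate. We make explicit a regularity condition that the original statement leaves unstated: neighborhoods of the maximizer have positive volume, and the sufficient statistic is continuous at the maximizer up to a null set. We also show that the theorem is false without this condition.**

## I. INTRODUCTION

Consider the problem of finding

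$$x^*\in\arg\max_{x\in\mathscr X}H(x), \tag{1}$$

where $\mathscr X\subset\mathbb R^d$ is compact with positive volume and $H$ is a Lipschitz function known only through exact evaluations.

The model-based annealing random search (MARS) of Hu and Hu [2] treats (1) by steering an exponential family of sampling distributions toward the Boltzmann distributions of $H$. Zhang and Hu [9] replaced $H$ in these distributions by an interpolant of all the data collected so far, and called the method enhanced annealing random search (EARS). Their main theorem says that, with probability one (w.p.1), the mean parameter of the sampling distribution converges to the value of the sufficient statistic at $x^*$. They later analyzed a related algorithm for noisy evaluations [10]. The only earlier proof of the EARS theorem that we know is the one in [9].

This paper proves the theorem in three elementary steps, without using any result of [9] or of its references. The assumptions of [9] are kept, except that the limit on the cooling rate is dropped and the step sizes need only be at most one eventually. The printed statement does need one correction, a regularity condition at $x^*$ that we call A0. It holds, for instance, for every continuous sufficient statistic on a box. Imposing it loses no strength: for a given domain, maximizer, and bounded statistic that is not almost everywhere constant, the printed theorem is true if and only if A0 holds.

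The ingredients are classical. That persistent exploration reaches any given set of positive volume is basic to random search; see Solis and Wets [8]. Bounding the interpolation error through the Lipschitz constants comes from [9]. The concentration estimate is Laplace's method [3], [6], in the form with a varying exponent that is used for posterior consistency by Schwartz [7] and, closest to our setting, by Miller [5, Theorems 2 and 3]. The final averaging argument is standard. Our contribution is the observation that applying the concentration estimate directly to the surrogate makes the quantitative part of the original analysis unnecessary.

Section II explains this observation and Section III recalls the algorithm. The entire convergence proof is in Section IV. Section V shows that A0 is needed, and Section VI concludes.

## II. BACKGROUND AND MOTIVATION

Let $U$ be the uniform distribution on $\mathscr X$. Densities and the term "almost everywhere" (a.e.) refer to $U$.

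*Definition 2.1:* The natural exponential family with Borel sufficient statistic $\Gamma:\mathscr X\to\mathbb R^p$ consists of the densities $f_\theta(x)\propto\exp(\theta^T\Gamma(x))$. Its mean parameter function is $m(\theta):=E_{f_\theta}[\Gamma(X)]$.

At temperature $t_k>0$, the objective $H$ and a surrogate $S_k$ have the Boltzmann densities

$$g_k(x):=\frac{e^{H(x)/t_k}}{\int e^{H/t_k}\,dU},\qquad \hat g_k(x):=\frac{e^{S_k(x)/t_k}}{\int e^{S_k/t_k}\,dU}. \tag{2}$$

The proof in [9] quotes from [2] that $g_k$ concentrates at $x^*$, and then shows that $g_k/\hat g_k\to1$ uniformly. For this comparison it establishes

$$\max_{x\in\mathscr X}|S_k(x)-H(x)|=o(t_k). \tag{3}$$

To reach (3), it counts the exploration steps by the strong law of large numbers, bounds their covering radius by a spacing theorem of Deheuvels [1], and assumes that

$$(\ln k/k)^{1/d}=o(t_k). \tag{4}$$

A result of Kushner and Clark [4] then handles the parameter recursion.

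However, two densities can concentrate at the same point without being close to each other. Outside a neighborhood of $x^*$, the function $H$ stays below its maximum by a *fixed* gap. Once the surrogate error is a small fraction of that gap, $S_k$ has a fixed gap too, and any temperatures tending to zero drive the mass of $\hat g_k$ into the neighborhood. Thus $o(1)$ can replace $o(t_k)$ in (3), and an error of $o(1)$ follows from a finite cover. The density $g_k$ plays no role in the resulting proof.

## III. ALGORITHM DESCRIPTION

EARS takes an exploration factor $\lambda\in(0,1]$, step sizes $\alpha_k\ge0$, temperatures $t_k>0$, and an initial parameter $\theta_1$ with $\eta_1=m(\theta_1)$. Iteration $k=1,2,\ldots$ has three steps.

1: Given the past, draw $x_k$ from the mixture $(1-\lambda)f_{\theta_k}+\lambda U$ and evaluate $H(x_k)$.

2: Fit a function $S_k$ that agrees with $H$ on $\Lambda_k:=\{x_1,\ldots,x_k\}$.

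3: Set

$$\eta_{k+1}=(1-\alpha_k)\eta_k+\alpha_kE_{\hat g_k}[\Gamma(X)],\qquad \theta_{k+1}=m^{-1}(\eta_{k+1}). \tag{5}$$

As in [9], the inverse in (5) is taken to be well defined, and the analysis concerns a run that is never stopped.

## IV. GLOBAL CONVERGENCE

Write $N_r:=\{x\in\mathscr X:\|x-x^*\|<r\}$, and let $\|h\|_\infty$ be the essential supremum of $|h|$. The assumptions are as follows.

A0: $U(N_r)>0$ for every $r>0$. For each $\varepsilon>0$ there is an $r>0$ such that $\|\Gamma(x)-\Gamma(x^*)\|\le\varepsilon$ a.e. on $N_r$.

A1: $H$ is $L_1$-Lipschitz and has $x^*$ as its only maximizer.

A2: $\|\Gamma\|\le B$ on $\mathscr X$.

A3: $t_k\to0$.

A4: W.p.1, every $S_k$ is $L_2$-Lipschitz and equals $H$ on $\Lambda_k$.

A5: $\alpha_k\le1$ for all large $k$, and $\sum_k\alpha_k=\infty$.

The hypotheses printed in [9] are A1–A5 together with (4) and $\alpha_k\to0$. Condition A0 is the correction discussed in Section V.

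The first result is the only probabilistic step.

*Lemma 1:* Under A1 and A4, $\|S_k-H\|_\infty\to0$ w.p.1.

*Proof:* By a *cell* we mean the intersection of $\mathscr X$ with an open ball of rational center and radius. The points $x_1,\ldots,x_k$ all miss a cell $C$ with probability at most $(1-\lambda U(C))^k$. There are countably many cells, so w.p.1 every cell of positive volume is eventually sampled. Fix such a path on which A4 holds.

Given $r>0$, cover $\mathscr X$ by finitely many cells of diameter at most $r$, and discard those of volume zero. For all large $k$, the $(L_1+L_2)$-Lipschitz function $S_k-H$ has a zero in each remaining cell. Hence $|S_k-H|\le(L_1+L_2)r$ a.e. ■

Next we bound the surrogate density away from $x^*$.

*Proposition 1:* Under A0–A4, $E_{\hat g_k}[\Gamma(X)]\to\Gamma(x^*)$ w.p.1.

*Proof:* Fix a path on which $\|S_k-H\|_\infty\to0$. Subtracting a constant from $H$ and all $S_k$, we may assume $H(x^*)=0$. Given $\varepsilon>0$, take $r$ from A0. Since $\mathscr X\setminus N_r$ is compact, A1 gives $\delta>0$ such that $H\le-4\delta$ there. The set $G:=\{H>-\delta\}$ is a neighborhood of $x^*$ in $\mathscr X$, so $U(G)>0$.

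For large $k$ we have $\|S_k-H\|_\infty\le\delta$. Then $S_k\le-3\delta$ a.e. outside $N_r$ and $S_k\ge-2\delta$ a.e. on $G$, so

$$\hat g_k(x)\le\frac{e^{-3\delta/t_k}}{U(G)\,e^{-2\delta/t_k}}=\frac{e^{-\delta/t_k}}{U(G)}\quad\text{for a.e. }x\notin N_r.$$

Integrating $\|\Gamma-\Gamma(x^*)\|\,\hat g_k$ separately over $N_r$ and its complement gives

$$\big\|E_{\hat g_k}[\Gamma(X)]-\Gamma(x^*)\big\|\le\varepsilon+\frac{2B\,e^{-\delta/t_k}}{U(G)}.$$

The last term tends to zero by A3, and $\varepsilon$ is arbitrary. ■

The main theorem follows because (5) averages these expectations.

*Theorem 1:* Under A0–A5, the iterates of EARS satisfy

$$\eta_k\to\Gamma(x^*)\quad\text{w.p.1}.$$

*Proof:* Fix a path on which the limit in Proposition 1 holds, and put $d_k:=\|\eta_k-\Gamma(x^*)\|$. Given $\varepsilon>0$, choose $n$ such that $\alpha_k\le1$ and $\|E_{\hat g_k}[\Gamma(X)]-\Gamma(x^*)\|\le\varepsilon$ for all $k\ge n$. For these $k$, (5) gives

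$$d_{k+1}-\varepsilon\le(1-\alpha_k)(d_k-\varepsilon).$$

Iterating, and using $0\le1-\alpha_j\le e^{-\alpha_j}$, we obtain

$$d_{k+1}\le\varepsilon+d_n\exp\Big(-\sum_{j=n}^k\alpha_j\Big).$$

By A5, $\limsup_k d_k\le\varepsilon$, and $\varepsilon$ is arbitrary. ■

## V. COUNTEREXAMPLES

This section is not part of the convergence proof. It shows that A0 must be read into the statement in [9].

Take $\mathscr X=[0,1]$, $H(x)=S_k(x)=\Gamma(x)=x$, $t_k=1/\ln(k+1)$ and $\alpha_k=1/(k+1)$. Here $m$ is a bijection from $\mathbb R$ onto $(0,1)$, so the algorithm is well defined, and $\eta_k\to1$ by Theorem 1. Now make either of two changes.

1) Adjoin the isolated point $2$ to $\mathscr X$, keeping the same formulas. Then $\Gamma(x^*)=2$.

2) Redefine $\Gamma(1):=0$. Then $\Gamma(x^*)=0$.

Neither change affects any integral, so still $\eta_k\to1\ne\Gamma(x^*)$. Yet all the hypotheses printed in [9] hold. Both Theorem 1 and Proposition 1 of [9] therefore need a further condition. The next result shows that A0 is the weakest possible such condition on $\mathscr X$, $\Gamma$ and $x^*$. It excludes only a.e. constant statistics, for which the exponential family is a single distribution.

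*Proposition 2:* Fix $\mathscr X$, a point $x^*\in\mathscr X$, a bounded $\Gamma$ that is not a.e. constant, and step sizes satisfying A5. If A0 fails, there are $H$, $\{t_k\}$ and $\{S_k\}$ satisfying A1, A3, A4 and (4) for which $\eta_k\not\to\Gamma(x^*)$ on every path.

*Proof:* We take $S_k=H$, so that $\hat g_k=g_k$. Let $\psi$ stand for one of the $2p$ functions $\pm(\Gamma_i-\Gamma_i(x^*))$. It suffices to arrange that $\int_Fg_k\,dU\to1$ for a set $F$ on which $\psi\ge\varepsilon>0$ a.e. Indeed, then $\liminf_kE_{g_k}[\psi(X)]\ge\varepsilon$. If $\eta_k\to\Gamma(x^*)$, then by (5) the corresponding signed coordinate of $\eta_k$ would increase by at least $\alpha_k\varepsilon/2$ at every late step, which is impossible by A5.

For any nonempty compact $F\subseteq\mathscr X$, dominated convergence gives

$$w_F(t):=\int_{\mathscr X\setminus F}e^{-\operatorname{dist}(x,F)/t}\,dU(x)\to0\quad\text{as }t\downarrow0.$$

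Suppose first that $U(N_r)=0$ for some $r>0$. Since $\Gamma$ is not a.e. constant, some set $\{\psi\ge\varepsilon\}$ with $\varepsilon>0$ has positive volume, and so contains a compact $F$ of positive volume. For large $c$, the function

$$H(x):=-\operatorname{dist}(x,F)+c\max\{r-\|x-x^*\|,0\}$$

satisfies A1 and equals $-\operatorname{dist}(x,F)$ a.e. With $t_k=1/\ln(k+1)$, the mass of $g_k$ outside $F$ is at most $w_F(t_k)/U(F)\to0$.

Suppose instead that the second part of A0 fails. Since there are finitely many choices of $\psi$ and the sets $N_r$ are nested, there are $\psi$ and $\varepsilon>0$ such that $\{\psi\ge\varepsilon\}\cap N_{1/j}$ has positive volume for every $j\ge1$. Choose in it a compact $F_j$ of positive volume. The set $F:=\{x^*\}\cup\bigcup_jF_j$ is compact. Choose decreasing $\tau_j\in(0,2^{-j}]$ with $w_F(\tau_j)\le U(F_j)/j$.

Let $\varphi$ interpolate the values $\varphi(1/j)=\tau_j$ linearly, with $\varphi(0)=0$ and $\varphi=\tau_1$ on $[1,\infty)$. Its slope on $[1/(j+1),1/j]$ is at most $j(j+1)2^{-j}$, so it is Lipschitz. Hence

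$$H(x):=-\operatorname{dist}(x,F)-\varphi(\|x-x^*\|)$$

satisfies A1. Since $H\ge-\tau_j$ on $F_j$, the Boltzmann mass outside $F$ at temperature $\tau_j$ is at most $e\,w_F(\tau_j)/U(F_j)\le e/j$. Finally, take $t_k=\tau_{j(k)}$, with $j(k)\to\infty$ slowly enough that (4) holds. ■

## VI. CONCLUSIONS

Under A0–A5, the convergence of EARS follows from a finite cover, one bound on the surrogate Boltzmann density, and a scalar recursion. The surrogate error is compared with a fixed gap in the objective, so the proof needs neither a rate of approximation nor a limit on the cooling rate. The condition A0, absent from the original statement, is exactly what that statement requires of the domain, the maximizer, and a nondegenerate bounded sufficient statistic.
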